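\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Consensus meta-learning: The decision rules of memoryless gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In consensus learning, base learners combine their binary predictions by running a gossip protocol such as Slush. A participant stores only its current label and sees only a few anonymous labels at a time, which suggests that the ensemble can do little more than count votes. We determine which decisions such an ensemble can implement when participants may follow different local rules. Suppose that the learners form finitely many groups. Then every label-symmetric function of the group tallies can be implemented, away from its decision boundary and from unanimity. The sample size is constant, the consensus time is logarithmic, and the probability of a wrong consensus is exponentially small in the number of learners. Slush with randomised local thresholds implements exactly the monotone functions of this kind, which include a majority of majorities. As a consequence, memoryless gossip can approach the accuracy of the best label-symmetric central meta-learner, under arbitrary dependence between the groups. The protocols also tolerate a small constant fraction of Byzantine participants.
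\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The predictions of an ensemble are commonly combined in one of two ways. A weighting method takes a weighted majority, which is optimal for independent learners~\cite{NP}. A meta-learning method, such as stacking~\cite{Wolpert}, passes the predictions to a second model, which may be nonlinear. The latter is useful when errors are correlated, for instance when several learners share an architecture or a source of training data. Both methods normally rely on a server that knows who predicted what.

Consensus learning, introduced by Magureanu and Usher~\cite{MU}, replaces this server by the Slush protocol~\cite{Snow}. Each participant repeatedly queries $k$ random nodes, and changes its label if at least $\alpha$ of them disagree with it. With a common threshold $\alpha$, the outcome is a noisy majority vote. However, the simulations of~\cite{MU} show that the ensemble can outperform the majority rule when the thresholds are \emph{local}, that is, when they vary between participants. Local parameters therefore change the decision that is being computed. Magureanu and Usher regard their method as a simple form of meta-learning, and suggest trying other local aggregation rules.

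This raises the question of \emph{which meta-learners the communication phase can implement}. There are good reasons to expect very few. Responses are anonymous, so a query only reveals information about the overall share of each label. A node cannot compare two observations, since it has no memory. It cannot even recall its own prediction, which is overwritten as soon as it changes its mind. We show that none of this restricts the decisions of a large network.

\subsection{Main contributions}

We divide the learners into a fixed number of groups, and consider decisions that depend on the tally of each group. Theorem~\ref{thm:main} characterises the compact sets of non-unanimous tallies that some assignment of local rules steers to a given label. For general rules, the only obstruction is the symmetry between the labels. For Slush with randomised local thresholds, the only further obstruction is monotonicity.

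The proof makes the network evaluate a multilayer threshold formula. The overall share of the two labels displays the intermediate values one after another, on decreasing scales, and small sets of nodes record their signs.

Theorem~\ref{thm:bayes} deduces that gossip can match the best label-symmetric central meta-learner for correlated groups, and Theorem~\ref{thm:byz} adds Byzantine participants. In contrast, Slush with fixed local thresholds $\alpha>k/2$ and $k\ge2$ cannot overrule a majority of more than $8/9$ (Proposition~\ref{prop:slush}).

These are results on expressive power. The constants depend on the target decision and are very large, and we do not claim that the protocols are practical.

\subsection{Related works}

For protocols in which all nodes follow one majority-like rule, the winner and the consensus time are well understood~\cite{CG,SY,ACS}. Becker and Panagiotou~\cite{BP} recently obtained their limit laws, and d'Amore et al.~\cite{dAmore} proved lower bounds on the consensus time of memoryless neutral rules. Heterogeneous update rates in the voter model were studied in~\cite{MGR}. The restriction that nodes reveal only their current opinion is known as passive communication~\cite{KV}, and in that setting a lack of memory is known to slow down the spread of information~\cite{Memory}.

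The closest characterisations of computational power concern stronger nodes. Population protocols~\cite{AAER} and anonymous networks of automata~\cite{HOT} can evaluate Boolean combinations of rational linear inequalities in the input frequencies; see also~\cite{MPV}. Those computations are exact, but the sizes of the states and messages depend on the function. Stateless protocols~\cite{Stateless} dispense with memory, but use longer messages sent along distinguished links. Our decisions require a positive margin, but the state and the message are the same single bit, whatever the function. We are not aware of an earlier universality result in this model.

Several ingredients are borrowed. Lemma~\ref{lem:formula} uses the interpolation argument of Baker and Pixley~\cite{BakerPixley}. Storing signs by a signal of decreasing amplitude is the memory mechanism of the Preisach model of hysteresis~\cite{Mayergoyz}. Passing a deep network through one variable in time has an analogue in~\cite{Stelzer}, where it relies on delay lines and external modulation. The passage from differential equations to Markov chains is standard~\cite{DN}.

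\subsection{Organisation}

Section~\ref{sec:prelim} introduces the model, and Section~\ref{sec:results} states the main results. Section~\ref{sec:analysis} constructs the protocols. Section~\ref{sec:examples} gives examples and a comparison with fixed thresholds, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Ensembles and meta-learners}

There are $n$ base learners, also called nodes, and two labels, blue ($+1$) and red ($-1$). The nodes form $d$ groups. Group $g$ has $\pi_gn+O(1)$ members, where $d$ and the proportions $\pi_g>0$ do not depend on $n$.

\begin{definition}[Tally]
The tally of a voting profile $X\in\{\pm1\}^n$ is the vector $y\in[-1,1]^d$ whose entry $y_g$ is the average vote in group $g$.
\end{definition}

We write $\bar y=\sum_g\pi_gy_g$ and $\one=(1,\dots,1)$, so the unanimous tallies are $\pm\one$. Inequalities between vectors are coordinatewise.

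\begin{definition}[Meta-learner]
A meta-learner is a function $F:\{\pm1\}^n\to[0,1]$, which gives the probability of answering blue. It is neutral if $F(-X)=1-F(X)$.
\end{definition}

\subsection{Local rules}

Every node has a colour and an independent Poisson clock of rate one. When its clock rings, it queries $k$ nodes, chosen uniformly with replacement.\footnote{The analysis in~\cite{MU} samples without replacement. This changes the rates by $O(1/n)$ and preserves~\eqref{eq:tail}, so our three theorems hold for either convention.}

\begin{definition}[Local rule]
A local rule is a function $\varphi:\{0,\dots,k\}\to[0,1]$ with $\varphi(0)=0$. A node following $\varphi$ changes colour with probability $\varphi(\ell)$ when $\ell$ responses disagree with it. The rule is monotone if $\varphi$ is nondecreasing.
\end{definition}

Local rules treat the two colours alike, and both unanimous states are absorbing. Slush is the rule that equals $1$ for $\ell\ge\alpha$ and $0$ otherwise, where $\alpha>k/2$. Any monotone rule can be written as $\varphi(\ell)=\PP(\alpha\le\ell)$ for a random $\alpha\in\{1,\dots,k,\infty\}$. Monotone rules are thus precisely Slush with a threshold drawn afresh for each query, where values below $k/2$ are allowed.

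\section{Consensus meta-learning}\label{sec:results}

\subsection{Algorithm description}

\begin{definition}[Protocol]
A protocol consists of a sample size $k$ and finitely many classes. Class $c$ has a group $g(c)$, a mass $\mu_c>0$ and a local rule $\varphi_c$, with $\sum_{c:\,g(c)=g}\mu_c=\pi_g$ for every $g$. None of these depends on $n$. The protocol is monotone if all its rules are.
\end{definition}

The algorithm has the same two phases as in~\cite{MU}.
\begin{enumerate}
\item \textbf{Individual learning phase.} Each node trains its model. A node of group $g$ also picks a class $c$ with $g(c)=g$, with probability $\mu_c/\pi_g$. This choice is private and permanent, and is independent of the other choices and of the votes.
\item \textbf{Communication phase.} Given an input, each node takes its prediction as its initial colour, and then follows the rule of its class.
\end{enumerate}

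\begin{definition}[Realisation]\label{def:realise}
A protocol realises a set $A\subset[-1,1]^d$ if there are a neighbourhood $U$ of $A$ and a constant $C$ such that
\begin{equation}\label{eq:realise}
\PP(\text{some node is red at time }t)\le Ce^{-n/C}+Cne^{-t/C}
\end{equation}
for all $t\ge0$, all large $n$, and every voting profile with tally in $U$.
\end{definition}

By symmetry, the same protocol steers $-A$ to red.

\subsection{Summary of key results}

\paragraph{I. Realisable decisions.} Our main result is the following characterisation.

\begin{theorem}\label{thm:main}
Let $A\subset[-1,1]^d\setminus\{\pm\one\}$ be compact and nonempty.
\begin{enumerate}
\item[(a)] Some protocol realises $A$ if and only if $y+y'\ne0$ for all $y,y'\in A$.
\item[(b)] Some monotone protocol realises $A$ if and only if $y+y'$ has a positive coordinate for all $y,y'\in A$. Such a protocol also realises $\{y:\ y\ge y'\text{ for some }y'\in A\}$.
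\end{enumerate}
\end{theorem}

For example, let $\Phi$ be any continuous odd score on $[-1,1]^d$, and let $\delta>0$. Then the set $\{y:\Phi(y)\ge\delta,\ |\bar y|\le1-\delta\}$ satisfies (a). It satisfies (b) if $\Phi$ is nondecreasing.

\paragraph{II. Correlated base learners.} Take blue to be the correct label. Suppose that a random test input determines a vector $Y\in[-1,1]^d$. Given $Y$, the votes are independent, and a learner of group $g$ is correct with probability $(1+Y_g)/2$. The coordinates of $Y$ may depend on each other in any way. Put
\[
\PP^*=\tfrac12+\tfrac12\,d_{\rm TV}(Y,-Y),
\]
where $d_{\rm TV}$ is the total variation distance between the two laws.

\begin{theorem}\label{thm:bayes}
Assume that $\PP(Y\in\{0,\one,-\one\})=0$. For every $n$, every neutral meta-learner has accuracy at most $\PP^*$. Conversely, for every $\delta>0$ there are a protocol and a constant $C$ such that, for all large $n$, all nodes hold the correct label at time $C\log n$ with probability at least $\PP^*-\delta$.
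\end{theorem}

\paragraph{III. Byzantine participants.} A Byzantine node answers each query as it wishes, knowing all classes and the whole past. Unanimity then need not be absorbing, so we ask for lasting near-unanimity.

\begin{theorem}\label{thm:byz}
Given $\delta>0$, the protocols of Theorem~\ref{thm:main} can be chosen so that the following holds for some $\beta,C>0$ and all large $n$. If the tally lies in $U$ and at most $\beta n$ nodes are Byzantine, then with probability at least $1-Ce^{-n/C}$, at most $\delta n$ honest nodes are red at any time in $[C,e^{n/C}]$.
\end{theorem}

\section{Theoretical analysis}\label{sec:analysis}

Throughout this section, $A$ satisfies the condition of Theorem~\ref{thm:main}(a). The \emph{monotone case} is the case in which it satisfies the stronger condition (b).

\subsection{Modelling premises}

Suppose for the moment that nodes observe the average colour $m$ exactly. Let a red node of class $c$ turn blue at rate $a_c(m)\ge0$, and let a blue one turn red at rate $a_c(-m)$. The class averages then follow the \emph{mean-field system}
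\begin{equation}\label{eq:mf}
\dot s_c=a_c(m)(1-s_c)-a_c(-m)(1+s_c),\qquad m=\sum_c\mu_cs_c,\qquad s_c(0)=y_{g(c)}.
\end{equation}
We call this system \emph{regular} if every $a_c$ is Lipschitz, vanishes near $-1$, and is positive at $1$.

\begin{lemma}\label{lem:fluid}
Consider a regular mean-field system in which every $s_c(t)$ tends to $1$, for every $y\in A$. Let $R=\max_{c,m}a_c(m)$. For large enough $k$, the protocol with rules $\varphi_c(\ell)=a_c(2\ell/k-1)/R$ realises $A$.
\end{lemma}

The proof is in Appendix~\ref{app:main}. Our task is therefore to construct such a system, with nondecreasing rates in the monotone case.

\subsection{Sign formulas}

\begin{definition}[Sign formula]
A sign formula is an expression
\[
u=\sum_g\lambda_gy_g+\sum_i\nu_i\sgn(u_i),
\]
where $\lambda_g\ge0$, $\nu_i\in\mathbb R$, and the $u_i$ are finitely many previously built sign formulas, possibly none. It is monotone if all coefficients at all levels are nonnegative. An evaluation at $y$ may give each occurrence of $\sgn(0)$ any value in $[-1,1]$. The formula accepts $y$ if all its evaluations at $y$ are positive.
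\end{definition}

A limit of evaluations is an evaluation, so the accepted set is open. The evaluations at $-y$ are the negatives of those at $y$.

\begin{lemma}\label{lem:formula}
Some sign formula accepts every point of $A$. In the monotone case it can be taken monotone.
\end{lemma}

\begin{proof}
We first treat two points $v,v'\in A$. The vectors $v+v'$ and $v'+v'$ are nonzero, so there are $g,h$ with $v_g+v'_g\ne0$ and $v'_h\ne0$. In the monotone case both numbers can be chosen positive. In general we may assume that $v_g+v_g'>0$, because if $u$ accepts $-v$ and $-v'$, then $-\sgn(u)$ accepts $v$ and $v'$. After exchanging the two points and choosing $h$ again if necessary, we may also assume that $v_g\ge v_g'$. Pick $\nu$ with $\max(0,-v'_g)<\nu<v_g$. The formula
\[
y_g+\nu\,\sgn(v'_h)\,\sgn(y_h)
\]
is at least $v_g-\nu>0$ at $v$, and equals $v'_g+\nu>0$ at $v'$.

Hence the open sets $V\times V$, with $V$ the accepted set of a formula, cover $A\times A$. By the Lebesgue number lemma, $A$ is a finite union of pieces, any two of which are accepted by a common formula. We now use induction on the number of pieces. Given at least three pieces, choose three of them. For $i=1,2,3$, let $u_i$ accept all the given pieces except possibly the $i$th chosen one. Every given piece is accepted by at least two of these formulas, and hence by $\sgn(u_1)+\sgn(u_2)+\sgn(u_3)$.
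\end{proof}

\begin{lemma}\label{lem:normal}
There are $\gamma\in(0,1/4)$ and linear forms
\begin{equation}\label{eq:forms}
u_j=\sum_g\lambda_{jg}y_g+\sum_{i\le j-2}\nu_{ji}z_i,\qquad 1\le j\le N,
\end{equation}
with $\lambda_{jg}>0$ and $\sum_g\lambda_{jg}+\sum_i|\nu_{ji}|=1$, such that each $z_i$ occurs in at most one form, and the following hold for all $y\in A$ and $z\in[-1,1]^N$.
\begin{enumerate}
\item[(P1)] $|\bar y|\le1-2\gamma$, and $|u_j|\le1-2\gamma$ for every $j$.
\item[(P2)] If $|z_i-\sgn u_i|\le\gamma$ for every $i$ with $|u_i|\ge\gamma$, then $u_N\ge\gamma$.
\end{enumerate}
In the monotone case all $\nu_{ji}$ are nonnegative.
\end{lemma}

\begin{proof}
List all occurrences of subformulas in the formula of Lemma~\ref{lem:formula}, each before the formula that contains it. Insert the unused formula $\bar y$ between consecutive entries. Write $z_i$ for the sign of entry $i$, and normalise each entry by a positive factor. Finally, replace every $u_j$ by $(1-\kappa)u_j+\kappa\bar y$.

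Property (P2) holds whenever $\kappa$ and $\gamma$ are both small enough. Otherwise, a convergent sequence of counterexamples $(y,z)$ with $\kappa,\gamma\to0$ would give a nonpositive evaluation of the original formula at a point of $A$. Fix such a $\kappa>0$. Since $A$ is compact and avoids $\pm\one$, we have $\max_A|\bar y|<1$. Thus (P1) also holds for small $\gamma$.
\end{proof}

\subsection{Evaluating a formula by gossip}\label{sec:reduced}

We first work with a reduced system, in which $m$ has its own differential equation.

\paragraph{Levels.} Let $\theta_0=1-\gamma$ and $\theta_1=\theta_0/4$. For $j=1,\dots,N$, choose an odd $C^1$ bijection $q_j$ of $[-1,1]$ with $q_j'>0$, and then a number $\theta_{j+1}>0$, such that
\begin{equation}\label{eq:levels}
q_j(\theta_j/2)\ge1-\gamma,\qquad q_j(2\theta_{j+1})\le\gamma/2.
\end{equation}
In particular, $\theta_{j+1}\le\theta_j/4$. Put $\Delta=\min(\theta_{N+1},\gamma)/10$. Let $\zeta_i$ be a nondecreasing Lipschitz function which equals $0$ up to $\theta_{i+1}+4\Delta$, and equals $1$ from $\theta_{i+1}+5\Delta$ on.

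\paragraph{Parameters.} The free parameters are rates $r_1,\dots,r_N,\Lambda>0$ and weights $w_1,\dots,w_{N+2}>0$, with $w_1=1$ and $w_{j+1}\le w_j/2$. Let $H$ be the odd piecewise linear function that interpolates the values
\begin{equation}\label{eq:H}
H(0)=0,\qquad H(\theta_j)=5w_{j+2},\qquad H(\theta_j+\Delta)=5w_{j+1}\qquad(0\le j\le N),
\end{equation}
and is constant beyond $\theta_0+\Delta$. It is nondecreasing.

\paragraph{Equations.} \emph{Stage} $j$ consists of an \emph{input} $s_{jg}$ for every group $g$, and a \emph{register} $\rho_i$ for every $i$ with $\nu_{ji}\ne0$. Its average is
\[
S_j=\sum_g\lambda_{jg}s_{jg}+\sum_i|\nu_{ji}|\,\rho_i .
\]
The \emph{reduced system} is
\begin{equation}\label{eq:reduced}
\begin{aligned}
\dot s_{jg}&=r_j\big(q_j(m)-s_{jg}\big),\\
\dot\rho_i&=r_j\big(q_j(m)-\rho_i\big)+\Lambda\,\zeta_i(|m|)\big(\sgn(\nu_{ji}m)-\rho_i\big),\\
\dot m&=\sum_{j=1}^Nw_j\big(S_j-q_j(m)\big)+H(m).
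\end{aligned}
\end{equation}
Initially $s_{jg}=y_g$ and $m=\bar y$, while the registers take arbitrary values in $[-1,1]$. Inputs and registers remain in $[-1,1]$.

\begin{proposition}\label{prop:reduced}
The parameters and a time $T_*$ can be chosen so that, for every $y\in A$ and all initial values of the registers, $m$ reaches $\theta_0+4\Delta$ by time $T_*$ and stays above $-\theta_0$ until then.
\end{proposition}

The proof is in Appendix~\ref{app:reduced}, and the idea is as follows. Each stage is much lighter and slower than the previous one. On the time scale of stage $j$, the earlier stages follow $m$ and exert no net force, while the later ones are negligible. Hence $m$ moves to $q_j^{-1}(u_j)$. If $|u_j|\ge\gamma$, this value is large enough to write $\sgn(u_j)$ into register $j$, but too small to disturb the earlier registers. After the last stage $m$ is positive, and the field $H$ lifts it back through all the levels.

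\subsection{From the reduced system to local rules}

The equation for $m$ is supplied by a large majority of fast nodes, which behave almost as in the voter model.

\begin{proposition}\label{prop:embed}
There is a regular mean-field system in which every $s_c(t)$ tends to $1$, for every $y\in A$. In the monotone case its rates are nondecreasing.
\end{proposition}

\begin{proof}
Fix the parameters of Proposition~\ref{prop:reduced}, and let $\eps>0$ be small in terms of them. Put $\theta_*=\theta_0+5\Delta$, so that $\theta_*+\Delta<1$. Let $\chi$ be nondecreasing and Lipschitz, equal to $0$ up to $-\theta_*-\Delta$ and to $1$ from $-\theta_*$ on.

The input $s_{jg}$ becomes a class of mass $\eps w_j\lambda_{jg}$ in group $g$. The register $\rho_i$ of stage $j$ becomes a class of mass $\eps w_j|\nu_{ji}|$ in group $1$. Their rates are
\[
a(m)=\chi(m)\Big[\tfrac12r_j\big(1+q_j(m)\big)+\Lambda\,\zeta_i\big(\sgn(\nu_{ji})\,m\big)\Big],
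\]
with the last term omitted for inputs. For $|m|\le\theta_*$, equation~\eqref{eq:mf} gives exactly the first two lines of~\eqref{eq:reduced}.

The rest of each group forms a \emph{bulk} class. Let
\[
G(m)=H(m)+\sum_{j=1}^Nw_j\big(m-q_j(m)\big),
\]
and let $Q(m)$ be $m+\eps G(m)$ truncated to $[-1,1]$. Every bulk class has the rate $(1+Q(m))/(2\eps)$. Since $G$ is Lipschitz, $Q$ is nondecreasing for small $\eps$. Since $G(\pm1)=\pm5$, we have $Q=\pm1$ near $\pm1$. So the system is regular, and all its rates are nondecreasing if all $\nu_{ji}\ge0$.

Let $b$ be the average colour of the whole bulk, and let $W=\sum_{j\le N}w_j\le2$. Then $b(0)=\bar y+O(\eps)$, and
\[
\dot b=\frac{Q(m)-b}{\eps},\qquad m-b=\eps\sum_{j=1}^Nw_j(S_j-b).
\]
In particular $|m-b|\le4\eps$, and
\begin{equation}\label{eq:bulk}
\frac{m+\eps G(m)-b}{\eps}=\sum_{j=1}^Nw_j\big(S_j-q_j(m)\big)+H(m)+W(m-b).
\end{equation}
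The truncation is inactive while $|m|\le\theta_*$. During that time, the inputs, the registers and $b$ satisfy the Lipschitz system~\eqref{eq:reduced}, with $b$ in place of $m$, up to errors $O(\eps)$. By Gr\"onwall's inequality and Proposition~\ref{prop:reduced}, $b$ reaches $\theta_0+3\Delta$ before $|m|$ reaches $\theta_*$. This holds for all $y\in A$ once $\eps$ is small enough.

Whenever $b\ge\theta_0+2\Delta$, we have $H(m)=5$, so the right side of~\eqref{eq:bulk} is at least $5-4-8\eps\ge1/2$. Hence $\dot b\ge\min\{1/2,(1-b)/\eps\}$, and $b$ tends to $1$. So does every bulk class. Eventually $m\ge\theta_*+\Delta$, and then $\chi(-m)=0$. From that time on, every class of stage $j$ satisfies $\dot s\ge r_j(1-s)/2$, and also tends to $1$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Fixed local thresholds}

We first show that the freedom in the local rules is needed.

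\begin{proposition}\label{prop:slush}
Let node $i$ run Slush with its own parameters $k_i\ge2$ and $k_i/2<\alpha_i\le k_i$. For every $x_1<1/9$ there is a constant $C$ with the following property. If the initial blue fraction is at most $x_1$, then with probability at least $1-Ce^{-n/C}$ it stays below $1/4$ until time $e^{n/C}$.
\end{proposition}

The same constant $1/9$ arises for biased $3$-majority dynamics~\cite{CMQR}.

\begin{proof}
Let $P_i(x)=\PP(\mathrm{Bin}(k_i,x)\ge\alpha_i)$. The ratio $P_i(1/4)/P_i(3/4)$ is a weighted average of the numbers $3^{k_i-2\ell}$ with $\ell\ge\alpha_i$. It is thus at most $1/9$ if $2\alpha_i-k_i\ge2$. Otherwise the rule is a simple majority of an odd number $k_i\ge3$ of responses. Then $P_i(1/4)=1-P_i(3/4)\le5/32$, since the error of a Condorcet jury decreases with its size. In both cases the ratio is at most $5/27$.

Until the blue fraction reaches $1/4$, the colours are dominated by independent two-state chains, which turn blue at rate $P_i(1/4)$ and red at rate $P_i(3/4)$. Such a chain, if started red, is blue with probability at most $5/32$ at any time. The expected blue fraction of these chains is therefore at most
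\[
x_1+\tfrac5{32}(1-x_1)=\tfrac14-4\delta
\]
for some $\delta>0$. At any fixed time, their blue fraction exceeds $1/4-3\delta$ with exponentially small probability, by Hoeffding's inequality. The probability of more than $2\delta n$ clock rings in an interval of length $\delta$ is also exponentially small. A union bound over a time grid of mesh $\delta$ completes the proof.
\end{proof}

\subsection{Three decision rules}

\paragraph{Majority of majorities.} Take three groups, say three model architectures, and $0<\delta<1/2$. The permutations of $(\delta,\delta,-1)$ satisfy condition (b). So a monotone protocol elects any label that wins two groups by a margin $\delta$, whatever the third group does. No weighted majority of the tallies has this property, because the convex hull of these three points and $(\delta,\delta,\delta)$ contains $0$.

\paragraph{Specialists.} Take $11$ groups of equal size. Half of the inputs are easy, and on these every learner is correct with probability $0.99$. Each remaining input belongs to the speciality of a uniformly chosen group. Learners of that group are correct with probability $0.99$, and all others with probability $0.02$. Every learner then has accuracy about $0.549$.

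On a specialist input, the fraction of correct votes tends to $1.19/11<1/9$. Hence the majority rule has limiting accuracy $1/2$, and the algorithms of Proposition~\ref{prop:slush} do no better in polynomial time. A majority with nonnegative group weights needs more than $49\%$ of the weight on a group to succeed on its speciality, so its limiting accuracy is at most $1/2+1/11$. However, the sum of any two possible values of $Y$ has a coordinate of at least $0.98-0.96>0$. By Theorem~\ref{thm:main}(b), Slush with randomised local thresholds has accuracy tending to $1$.

\paragraph{Minority rule.} For $d=1$ and $A=[-0.98,-0.02]$, Theorem~\ref{thm:main}(a) gives a protocol that elects the minority whenever it holds between $1\%$ and $49\%$ of the votes. On its way to all-blue, the network crosses $-A$, from which a fresh run would end in red. The two situations differ only in how the colours are distributed among the classes. This is why the classes must be chosen independently of the votes.

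\section{Conclusions and outlook}\label{sec:concl}

For decisions based on finitely many group tallies with a fixed margin, anonymity and lack of memory cost no expressive power. The communication phase can evaluate any neutral meta-learner of this kind, and randomised Slush thresholds suffice for the monotone ones.

Two questions remain open. First, our class masses shrink very rapidly with the length of the formula, so the required $k$ and $n$ are enormous and the tolerated Byzantine fraction is tiny. We do not know whether these costs can be made polynomial in the size of the formula and the inverse margin. Second, the construction uses thresholds below $k/2$. It would be interesting to characterise the decisions available when $\alpha_i>k_i/2$ at every node. Proposition~\ref{prop:slush} gives one restriction, but it does not cover networks in which some nodes have $k_i=1$.

\appendix

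\section{The reduced system}\label{app:reduced}

\subsection{The first $j$ stages}

For $0\le j\le N$, consider the equations
\begin{equation}\label{eq:forced}
\dot m=\sum_{i\le j}w_i\big(S_i-q_i(m)\big)+f(t),\qquad \dot S_i=r_i\big(q_i(m)-S_i\big)\quad(i\le j),
\end{equation}
where $f$ is continuous and all variables lie in $[-1,1]$. Put $\sigma_i=q_i^{-1}(S_i)$. Let $I_j(t)$ be the smallest interval containing $m,\sigma_1,\dots,\sigma_j$, and let $|I_j(t)|$ be its length.

\begin{lemma}\label{lem:forced}
On any time interval on which~\eqref{eq:forced} holds, we have the following.
\begin{enumerate}
\item[(i)] If $I_j$ starts strictly above $h$, and $f>0$ whenever $m=h$, then $I_j$ stays strictly above $h$. The same holds with ``below'' and $f<0$.
\item[(ii)] For every $\xi>0$ there is $\eta>0$, depending only on $\xi$ and $(q_i,w_i,r_i)_{i\le j}$, such that if $|I_j|\le\xi$ initially and $|f|\le\eta$ throughout, then $|I_j|\le2\xi$ throughout.
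\item[(iii)] $\big|\int f\,dt\big|\le L_j:=2+2\sum_{i\le j}w_i/r_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $q_i'$ is bounded above and away from zero. By the mean value theorem, along the given solution we can write
\[
\dot m=\sum_{i\le j}M_{0i}(t)(\sigma_i-m)+f,\qquad\dot\sigma_i=M_{i0}(t)(m-\sigma_i).
\]
The coefficients lie in $[1/K,K]$, where $K\ge1$ depends only on $(q_i,w_i,r_i)_{i\le j}$.

(i) Suppose that $\min I_j$ first equals $h$ at time $t_1$. Up to that time, $\dot\sigma_i\ge-K(\sigma_i-h)$, so $\sigma_i(t_1)>h$ for all $i$. Hence $m(t_1)=h$ and $\dot m(t_1)\ge f(t_1)>0$, which is impossible.

(ii) Regard the coefficients as given. The propagators of the homogeneous linear system are stochastic matrices, so they do not increase the range (maximum minus minimum) of a vector. The homogeneous solution started from $m=1$, $\sigma_i=0$ has $m\ge e^{-jK}$ for one unit of time. At the end of that unit, all its coordinates are at least $p:=e^{-(j+1)K}/K$. Thus every unit-time propagator has a column bounded below by $p$, and contracts ranges by a factor $1-p$. By Duhamel's formula, the forcing adds at most $\eta$ to the range per unit time. With $\eta=p\xi$, we get $|I_j|\le\xi$ after each whole number of time units, and $|I_j|\le2\xi$ in between.

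(iii) The derivative of $m+\sum_{i\le j}(w_i/r_i)S_i$ is $f$.
\end{proof}

For a solution of~\eqref{eq:reduced}, define
\[
f_j=\sum_{j<i\le N}w_i\big(S_i-q_i(m)\big)+H(m),\qquad 0\le j\le N.
\]
The sum has absolute value at most $4w_{j+1}$. The registers of the first $j$ stages have indices $i\le j-2$. From~\eqref{eq:H} and the definition of $\zeta_i$ we therefore obtain three facts, the first two of which hold for all $m$ when $j=0$.
\begin{enumerate}
\item[(F1)] While $|m|\le\theta_{j-1}+4\Delta$, equations~\eqref{eq:forced} hold with $f=f_j$.
\item[(F2)] If $|m|\le\theta_{j-1}$, then $|f_j|\le9w_{j+1}$. In particular $|\dot m|=|f_0|\le9$.
\item[(F3)] If $m\ge\theta_j+\Delta$, then $f_j\ge w_{j+1}$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:reduced}}

\paragraph{Choice of parameters.} Let $\xi_j=3^{j-N}\Delta$ and $e_j=\xi_{j-1}\min q_j'$. Start from $T_0=0$ and $w_1=1$. For $j=1,\dots,N$ in turn, set
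\begin{equation}\label{eq:params}
T_j=T_{j-1}+\frac{3L_{j-1}}{w_je_j},\qquad r_j=\frac{\gamma}{8T_j},\qquad 9w_{j+1}=\min\Big\{\frac{w_je_j}2,\ \frac{w_j\gamma}4,\ \eta_j\Big\}.
\end{equation}
Here $\eta_j$ is given by Lemma~\ref{lem:forced}(ii) for the first $j$ stages and $\xi=\xi_j$. Each quantity depends only on earlier ones. Finally, let $w_{N+2}=w_{N+1}/2$, and choose $\Lambda$ with $2e^{-\Lambda\Delta/9}\le\gamma/2$.

\paragraph{Step 1: the forms are displayed in order.} We construct times $0=t_0\le t_1\le\dots\le t_N$ with $t_j\le T_j$. For a register $\rho_i$ of stage $j$, define
\[
z_i=\sgn(\nu_{ji})\,\rho_i(t_{j-1}).
\]
Through~\eqref{eq:forms}, this defines the number $u_j$ as soon as $t_{j-1}$ is known. We claim that the times can be chosen so that, for $1\le j\le N$:
\begin{enumerate}
\item[(D1)] $|m|<\theta_{j-1}$ on $[t_{j-1},t_j]$.
\item[(D2)] If $I_{j-1}(t_{j-1})$ lies above $0$, then $m>-\theta_j$ on $[t_{j-1},t_j]$. If it lies below $0$, then $m<\theta_j$ there.
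\item[(D3)] $|S_j(t_j)-u_j|\le\gamma/4$.
\item[(D4)] $|I_j(t_j)|\le\xi_j$ and $I_j(t_j)\subset(-\theta_j,\theta_j)$.
\end{enumerate}
By (P1), property (D4) holds for $j=0$. Assume that it holds for $j-1$. Follow the solution on $[t_{j-1},T_j]$, for as long as $|m|\le\theta_{j-1}$.

During this time, the registers of stage $j$ move at speed at most $2r_j$. Its inputs obey the same bound from time $0$. Hence
\begin{equation}\label{eq:frozen}
|S_j-u_j|\le2r_jT_j=\gamma/4 .
\end{equation}
We also have
\begin{equation}\label{eq:split}
f_{j-1}=w_j\big(S_j-q_j(m)\big)+f_j,\qquad|f_j|\le9w_{j+1}.
\end{equation}
If $\theta_j\le m\le\theta_{j-1}$, then (P1), \eqref{eq:levels} and~\eqref{eq:frozen} give $S_j-q_j(m)\le-3\gamma/4$, so $f_{j-1}<0$ by~\eqref{eq:params}. Likewise, $f_{j-1}>0$ if $-\theta_{j-1}\le m\le-\theta_j$.

Apply Lemma~\ref{lem:forced}(i) to the first $j-1$ stages. With $h=\pm\theta_{j-1}$, it shows that $|m|<\theta_{j-1}$ on the whole of $[t_{j-1},T_j]$. With $h=\mp\theta_j$, it gives the bounds in (D2) on that interval. So (D1)--(D3) hold for any choice of $t_j$ in it. Moreover $|I_{j-1}|\le2\xi_{j-1}$ there. For $j\ge2$ this follows from Lemma~\ref{lem:forced}(ii), since $|f_{j-1}|\le9w_j\le\eta_{j-1}$. For $j=1$ it is trivial.

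Suppose that $|\sigma_j-m|>\xi_{j-1}$ throughout $[t_{j-1},T_j]$. Then $S_j-q_j(m)$ has constant sign and absolute value at least $e_j$. By~\eqref{eq:split} and~\eqref{eq:params},
\[
\Big|\int_{t_{j-1}}^{T_j}f_{j-1}\,dt\Big|\ge\frac{w_je_j}2\,(T_j-T_{j-1})>L_{j-1},
\]
which contradicts Lemma~\ref{lem:forced}(iii). We may thus pick $t_j$ with $|\sigma_j-m|\le\xi_{j-1}$, and then $|I_j(t_j)|\le3\xi_{j-1}=\xi_j$. Since $|S_j(t_j)|\le1-\gamma$, we have $|\sigma_j(t_j)|\le\theta_j/2$. As $\xi_j\le\Delta<\theta_j/2$, this proves (D4) and completes the induction.

From (D3), (D4) and~\eqref{eq:levels} we also obtain
\begin{equation}\label{eq:display}
u_j\ge\gamma\quad\Longrightarrow\quad\min I_j(t_j)\ge2\theta_{j+1}-\Delta\ge\theta_{j+1}+9\Delta,
\end{equation}
and the symmetric statement for $u_j\le-\gamma$.

\paragraph{Step 2: the registers are correct.} Let $\rho_i$ belong to stage $j$, so that $t_{i+1}\le t_{j-1}$. Suppose that $u_i\ge\gamma$; the case $u_i\le-\gamma$ is symmetric. By~\eqref{eq:display} and (D4), $m$ falls from at least $\theta_{i+1}+9\Delta$ to below $\theta_{i+1}$ during $[t_i,t_{i+1}]$. Since $|\dot m|\le9$, we have $\zeta_i(m)=1$ for a time of at least $\Delta/9$ in this interval.

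Furthermore, $m>-\theta_{i+1}$ on $[t_i,t_{j-1}]$. This follows from (D2) up to time $t_{i+1}$, and from (D1) afterwards. Hence $D=1-\sgn(\nu_{ji})\rho_i\in[0,2]$ satisfies $\dot D\le2r_j-\Lambda\zeta_i(m)D$ on this interval, and
\[
1-z_i=D(t_{j-1})\le2e^{-\Lambda\Delta/9}+2r_jT_j\le\gamma .
\]
For indices $i$ that occur in no form, put $z_i=\sgn u_i$, with $z_i=0$ if $u_i=0$. Property (P2) now gives $u_N\ge\gamma$.

\paragraph{Step 3: the result is amplified.} For $0\le j\le N-1$, let $\tau_j$ be the first time after $t_N$ at which $m=\theta_j+4\Delta$. We show by downward induction that $\tau_j$ is bounded independently of the initial data, and that $m>0$ on $[t_N,\tau_j]$.

By~\eqref{eq:display}, $I_N(t_N)$ lies strictly above $\theta_{N+1}$. For $m\ge\theta_{N+1}$ we have $f_N=H(m)\ge H(\theta_{N+1})>0$. By (F1) and Lemma~\ref{lem:forced}(i), $m>\theta_{N+1}$ until $\tau_{N-1}$. Part (iii) then gives $\tau_{N-1}\le T_N+L_N/H(\theta_{N+1})$.

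Now assume the claim for some $j\ge1$. By (D1) and the definition of $\tau_j$, we have $|m|\le\theta_j+4\Delta<\theta_{j-1}$ on the whole of $[t_j,\tau_j]$. So (F1), (F2), (D4) and Lemma~\ref{lem:forced}(ii) give $|I_j(\tau_j)|\le2\xi_j\le2\Delta$. Thus $I_j(\tau_j)$ lies strictly above $\theta_j+\Delta$. By (F1), (F3) and Lemma~\ref{lem:forced}(i), it stays there until $\tau_{j-1}$. Part (iii) gives $\tau_{j-1}\le\tau_j+L_j/w_{j+1}$.

The case $j=0$, together with (D1), proves the proposition. \qed

\section{Proofs of main results}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:fluid}}

Dividing all rates by $R$ only changes the unit of time, so assume that $R=1$. Choose $\omega,r\in(0,1/2]$ such that every $a_c$ vanishes on $[-1,-1+2\omega]$ and is at least $2r$ on $[1-2\omega,1]$. Fix any $x_0$ with $0<x_0\le r\omega^2/4$. These constants do not depend on $k$.

\paragraph{Near unanimity.} Let $Z=xn$ be the number of red nodes, and let $J$ be the number of red responses to a query. For $k\ge2/\omega$,
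\begin{equation}\label{eq:tail}
\PP(J>\omega k)\le\frac{\EE[J(J-1)]}{\omega k(\omega k-1)}\le\frac{2x^2}{\omega^2}.
\end{equation}
If $J\le\omega k$, a blue node keeps its colour, and a red node turns blue with probability at least $2r$. Hence, while $x\le x_0$, the count $Z$ decreases at rate at least $rZ$ and increases at rate at most $rZ/2$. So both $2^{Z}$ and $e^{rt/2}Z$ are supermartingales until $x$ exceeds $x_0$. Starting from $x\le x_0/2$, some node is therefore red after a further time $t$ with probability at most
\begin{equation}\label{eq:trap}
2^{-x_0n/2}+ne^{-rt/2}.
\end{equation}

\paragraph{Reaching near unanimity.} In the mean-field system, the red fraction $(1-m)/2$ cannot increase once it is below $\omega$. Let $U_T$ be the set of $y$ for which it is below $x_0/4$ at time $T$. These sets are open, increase with $T$, and cover $A$. By compactness, one of them contains $A$. Fix this $T$, and let $U=U_T$.

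Now consider the $n$-node process, and let $\eta>0$. By Hoeffding's inequality, the class proportions and the initial class averages are within $\eta$ of $\mu_c$ and $y_{g(c)}$, except with exponentially small probability. The average of $k$ responses has mean $m$ and variance at most $1/k$. So the actual flip rates are within $O(k^{-1/2})$ of $a_c(\pm m)$.

The class averages therefore satisfy the integral form of~\eqref{eq:mf}, up to a drift error $O(\eta+k^{-1/2})$ and a martingale. The martingale has jumps of size $O(1/n)$, which occur at total rate at most $n$. By the exponential martingale inequality (see~\cite{DN}), it stays below $\eta$ on $[0,T]$, except with exponentially small probability. Gr\"onwall's inequality bounds the deviation from the mean-field solution on $[0,T]$ by $O(\eta+k^{-1/2})$. The implied constant does not depend on $k$, $n$, or the profile. For small $\eta$ and large $k$, we thus have $x\le x_0/2$ at time $T$, and~\eqref{eq:trap} yields~\eqref{eq:realise}. \qed

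\subsection{Proof of Theorem~\ref{thm:main}}

Sufficiency in both parts follows from Proposition~\ref{prop:embed} and Lemma~\ref{lem:fluid}, since nondecreasing rates give monotone rules.

For necessity, let $\mathcal B(X)$ be the probability of absorption in the all-blue state from the profile $X$. The symmetry of the colours gives $\mathcal B(X)+\mathcal B(-X)\le1$. Suppose that both $y$ and $-y$ lie in a realised set, and take profiles $X$ whose tallies tend to $y$. Then both terms tend to $1$, a contradiction. This proves (a).

Under a monotone protocol, the rate at which a node turns blue is nondecreasing in the configuration, and the rate at which it turns red is nonincreasing. Given the classes, two copies started from $X\le X'$ can therefore be coupled so that they remain ordered~\cite[Chapter III]{Liggett}. Suppose that $y,y'\in A$ and $y+y'\le0$. Choose profiles $X\le X'$ whose tallies tend to $y$ and $-y'$. Then
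\[
\mathcal B(X)\le\mathcal B(X')\le1-\mathcal B(-X').
\]
The left side tends to $1$ and the right side to $0$, a contradiction.

Finally, suppose that a profile has tally at least $y'-\delta\one$, for some $y'\in A$ and a small $\delta>0$. By turning blue votes red, we can bring its tally into $U$. The same coupling then gives the last assertion of (b). \qed

\subsection{Proof of Theorem~\ref{thm:bayes}}

Let $\mathcal M$ be the sum of the laws of $Y$ and $-Y$, and let $\psi$ be a Borel density of $Y$ with respect to $\mathcal M$. Then $-Y$ has density $\psi(-y)$, and
\[
\PP^*=\tfrac12\int\max\{\psi(y),\psi(-y)\}\,d\mathcal M .
\]
For a neutral meta-learner $F$, let $v(y)$ be its accuracy when the votes are drawn with parameter $y$. Neutrality gives $v(-y)=1-v(y)$, so the overall accuracy is
\begin{equation}\label{eq:acc}
\int v\psi\,d\mathcal M=\tfrac12\int\big[v(y)\psi(y)+(1-v(y))\psi(-y)\big]\,d\mathcal M\le\PP^*.
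\end{equation}

Let $B$ consist of the points with $\psi(y)>\psi(-y)$, together with the points with $\psi(y)=\psi(-y)$ whose first nonzero coordinate is positive. The sets $B$ and $-B$ partition $[-1,1]^d\setminus\{0\}$. The indicator of $B$ gives equality in~\eqref{eq:acc}, so $\PP(Y\in B)=\PP^*$. By inner regularity, there is a compact set $A\subset B\setminus\{\pm\one\}$ with $\PP(Y\in A)\ge\PP^*-\delta/2$. Theorem~\ref{thm:main}(a) provides a protocol that realises $A$. Given $Y\in A$, the tally lies in $U$ with probability $1-o(1)$, uniformly in $Y$, by Hoeffding's inequality. The claim follows from~\eqref{eq:realise}, with $t$ a large multiple of $\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:byz}}

Take $x_0\le\delta$ in the proof of Lemma~\ref{lem:fluid}. For the analysis, let each Byzantine node keep a colour and update it by the rule of its class, so that only its responses are altered. A query reaches a Byzantine node with probability at most $k\beta$. Hence every flip rate changes by at most $k\beta$.

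This adds $O(k\beta)$ to the Gr\"onwall estimate. For small $\beta$, we therefore still have $x\le x_0/2$ at time $T$, except with exponentially small probability. While $x_0/2\le x\le x_0$, the count $Z$ decreases at rate at least $(r-k\beta)Z$, and increases at rate at most $rZ/2+k\beta n$. For small $\beta$ the second rate is at most $2/3$ of the first, so $(3/2)^Z$ is a supermartingale in this range. Thus each excursion of $x$ above $x_0/2$ exceeds $x_0$ with probability at most $(2/3)^{x_0n/2-1}$. The expected number of excursions by time $t$ is at most $nt$. A union bound with $t=e^{n/C}$ and $C$ large completes the proof. \qed

\end{document}
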